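# On the Complexity of Bandit Convex Optimization on Manifolds: √T Regret with Polynomial Dependence on Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems over matrices and subspaces are convex only along the geodesics of a Riemannian metric. We study adversarial bandit optimization of such losses, where one noisy function value is observed per round. In Euclidean space the minimax regret is $\mathrm{poly}(d)\sqrt T$ up to logarithms, while the published bounds for curved spaces grow as $T^{3/4}$. We prove that regret $\tilde O(\zeta^{3/2}d^{11/4}\sqrt T)$ is attainable on every $d$-dimensional real-analytic manifold, where $\zeta$ is the diameter of the domain divided by the scale on which the curvature is analytic. The bound holds with high probability against adaptive adversaries, and it needs no smoothness of the losses and no sign condition on the curvature. It covers all symmetric spaces, including positive definite matrices and Grassmannians, with $\zeta$ independent of dimension. The proof rests on a structural property of convex sets in analytic manifolds: however thin the set, the vector fields that point toward its elements are nearly closed under covariant differentiation, in a norm adapted to the set. This gives a bound on the Decision-Estimation Coefficient that does not use affine changes of coordinates.

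## 1 Introduction

Geodesic convexity explains why a number of non-convex problems are tractable. Robust covariance estimation and the computation of Fréchet means, for example, become convex once the parameter space is given a suitable metric (Wiesel, 2012; Zhang and Sra, 2016). With gradient feedback, online learning in these spaces has the same $\sqrt T$ rate as in $\mathbb R^d$ (Wang et al., 2023).

Bandit feedback is less well understood. In $\mathbb R^d$, a decade separated the $T^{3/4}$ bounds of Kleinberg (2004) and Flaxman et al. (2005) from the first $\mathrm{poly}(d)\sqrt T$ bounds (Bubeck et al., 2017; Bubeck and Eldan, 2018; Lattimore, 2020). The later results adapt their exploration to the shape of the near-optimal region, which can be very thin, and they do so with affine geometry. A curved space has no affine maps with which to make a thin set round. Existing algorithms for manifolds therefore explore isotropically and remain at $T^{3/4}$ (Wang et al., 2023; Hu et al., 2023). We ask: *does $\mathrm{poly}(d)\sqrt T$ regret survive in the presence of curvature?* The dependence on $d$ is a central part of the question, since for matrix manifolds $d$ is quadratic in the size of the matrix.

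**Contributions.** We show the following.

1. On real-analytic manifolds, regret $\tilde O(\sqrt T)$ is attainable with polynomial dependence on the dimension and on the normalized diameter.
2. If the curvature is only assumed to be bounded, regret $\tilde O(T^{2/3})$ is attainable, again with polynomial dependence on all parameters.

### 1.1 Problem Setting

Let $\mathcal M$ be a complete, connected, smooth Riemannian manifold of dimension $d$. A set is *convex* if any two of its points are joined by a minimizing geodesic that lies in the set. A function on such a set is *convex* if it is convex along every minimizing geodesic in the set.

The learner is given a compact convex set $\mathcal K\subseteq\mathcal M$ with positive volume and diameter $D$. Let $\mathcal F$ be the class of convex, $G$-Lipschitz functions $f:\mathcal K\to[0,1]$, where $G>0$. In each round $t=1,\dots,T$:

1. Based on the previous rounds, the adversary chooses $f_t\in\mathcal F$ and, for each $x$, a distribution on $[0,1]$ with mean $f_t(x)$.
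2. The learner draws $x_t\in\mathcal K$ from a distribution $p_t$.
3. The learner observes one sample $Y_t$ from the distribution attached to $x_t$.

The noiseless case $Y_t=f_t(x_t)$ is included. The regret is
$$
\mathrm{Reg}=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).
$$

The manifold enters our bounds through one length scale. Let $R$ be the curvature tensor. The norm of a tensor is its largest absolute value on unit vectors.

**Definition 1.1.** Let $\rho\in(0,D]$. The domain has *bounded geometry at scale $\rho$* if the injectivity radius is at least $\rho$ at every point of $\mathcal K$, and $\|R\|\le\rho^{-2}$ at all points within distance $D$ of $\mathcal K$. It has *analytic geometry at scale $\rho$* if, at the same points, we also have
$$
\|\nabla^jR\|\le j!\,\rho^{-j-2}\qquad\text{for all } j\ge1 .
$$
In either case we write $\zeta=D/\rho\ge1$.

By compactness and Cauchy's estimates, every such domain in a real-analytic manifold has analytic geometry at some scale. Symmetric spaces have $\nabla R=0$, so for them the two conditions coincide.

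### 1.2 Overview of Results

**Theorem (informal).** *If the domain has analytic geometry, there is an algorithm that guarantees, with high probability and against any adaptive adversary,*
$$
\mathrm{Reg}\le\tilde O\big(\zeta^{3/2}d^{11/4}\sqrt T\big).
$$
*The Lipschitz constant appears only inside logarithms.*

The exponent of $T$ is optimal, and polynomial growth in $d$ is necessary, because flat space already has an $\Omega(d\sqrt T)$ lower bound (Dani et al., 2007).

**Our techniques.** The class $\mathcal F$ is closed under averaging, whatever the geometry of $\mathcal K$. By a theorem of Foster et al. (2022), the adversarial problem therefore reduces to a question about one reference function $\bar f\in\mathcal F$. We need a distribution on the near-minimizers of $\bar f$ under which every convex function with a smaller minimum differs noticeably from $\bar f$.

We construct this distribution from the vector fields $V_z(y)=\log_y z$, where $z$ ranges over a sublevel set $\mathcal C$ of $\bar f$. A point receives extra mass if $\bar f$ is steep there along one of these fields. A one-dimensional argument shows that the resulting measure detects every alternative. The main work is to bound its total mass. Integration by parts handles any single field. To handle the supremum over $z$, we choose an optimal design among the fields at each point, and we must show that this design varies slowly *relative to the shape of $\mathcal C$*. Curvature bounds do not give this directly, since the errors they allow can far exceed the thickness of $\mathcal C$. We use instead that geodesics between points of $\mathcal C$ stay in $\mathcal C$ and are almost polynomials of logarithmic degree. Markov's inequality for polynomials then bounds their derivatives in each direction by the extent of $\mathcal C$ in that direction.

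### 1.3 Organization

Section 2 states the regret bounds and the exploration theorem behind them. Section 3 presents the geometric results. Section 4 gives examples, Section 5 reviews related work, and Section 6 lists open questions. All proofs are in the appendix.

**Additional notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. In particular, $C$ never depends on $d$ or $\mathcal M$. The notation $\tilde O$ also hides powers of $L$ and $\log(1/\delta)$, where $\delta\in(0,1)$ is the failure probability and
$$
L=\log\big(T(3+GD)\big),\qquad \mathsf E=d(\zeta+L)+\log(1/\delta).
$$
Integrals over subsets of $\mathcal M$ are with respect to Riemannian volume.

## 2 Main Results

### 2.1 Regret Bounds

We run the high-probability Exploration-by-Optimization algorithm of Foster et al. (2022) on a net. Let $\Pi\subseteq\mathcal K$ be a smallest $1/(GT^2)$-net. Let $\mathcal N$ be the set of maps $N$ from $\Pi$ to distributions on $[0,1]$ whose mean function $f^N$ is the restriction of an element of $\mathcal F$.

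> **Algorithm 1** (ExO$^+$ on a net, with parameter $\gamma>0$). Set $\eta=1/(8\gamma)$ and let $\mu_1$ be uniform on $\Pi$. In round $t$:
>
> 1. Choose a distribution $p_t$ on $\Pi$ and a function $g_t:\Pi\times\Pi\times[0,1]\to\mathbb R$ to minimize
> $$
> \sup_{N\in\mathcal N,\,x^\star\in\Pi}\ \mathbb E\Big[f^N(x)-f^N(x^\star)+\tfrac1\eta\Big(e^{\frac{\eta}{p_t(x)}(g_t(x';x,Y)-g_t(x^\star;x,Y))}-1\Big)\Big],
> $$
> where $x\sim p_t$, $Y\sim N(x)$ and, independently, $x'\sim\mu_t$.
> 2. Play $x_t\sim p_t$ and observe $Y_t$.
> 3. Set $\mu_{t+1}(x')\propto\mu_t(x')\exp\big(\eta\,g_t(x';x_t,Y_t)/p_t(x_t)\big)$.

**Theorem 2.1 (Main upper bound).** *Suppose the domain has analytic geometry. For a suitable $\gamma$ and any adaptive adversary, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Reg}\lesssim \zeta\,d^{9/4}L^3\sqrt{T\big(d(\zeta+L)+\log(1/\delta)\big)}.
$$

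If derivatives of the curvature are not controlled, the same method still improves on $T^{3/4}$.

**Theorem 2.2.** *Suppose the domain has bounded geometry. For a suitable $\gamma$ and any adaptive adversary, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Reg}\lesssim\big(\zeta^2d^3(1+GD)\,\mathsf E\big)^{1/3}(LT)^{2/3}.
$$

### 2.2 Exploratory Distributions

Both theorems follow from a property that involves neither time nor an adversary.

**Definition 2.1.** The class $\mathcal F$ is *$(K,\Delta)$-explorable* if for every $\bar f\in\mathcal F$ there is a distribution $p$ supported on $\{\bar f\le\min\bar f+\Delta\}$ such that
$$
\mathbb E_{p}\big[(f-\bar f)^2\big]\ge\Delta^2/K\qquad\text{for all } f\in\mathcal F \text{ with } \min f\le\min\bar f-\Delta .
$$

**Theorem 2.3.** *For every $\Delta\in(0,1]$, the class $\mathcal F$ is $(K,\Delta)$-explorable with*

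1. *$K\lesssim\zeta^2d^{9/2}\log^5(3+GD/\Delta)$ under analytic geometry;*
2. *$K\lesssim\zeta^2d^3(1+GD)/\Delta$ under bounded geometry.*

Explorability bounds the Decision-Estimation Coefficient of $\mathcal N$. Since $\mathcal N$ equals its convex hull, this controls the adversarial regret.

**Proposition 2.1.** *Suppose the domain has bounded geometry. Let $K\ge1$ and $\Delta_0>0$, and suppose $\mathcal F$ is $(K,\Delta)$-explorable for all $\Delta\in[\Delta_0,1]$. Then Algorithm 1 with $\gamma=8K/\Delta_0$ satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Reg}\lesssim\Delta_0LT+K\mathsf E/\Delta_0 .
$$

## 3 The Geometry of Convex Sets

This section gives the three results that lead to Theorem 2.3. Here and in Appendices A–D we assume bounded geometry and rescale the metric so that $\rho=1$. This makes $D=\zeta$ and leaves $GD$ unchanged.

A *small convex set* is a compact convex subset of $\mathcal K$ with diameter at most $c_0$, where $c_0\in(0,1/2)$ is the absolute constant from Lemma B.3. For a small convex set $\mathcal C$, a point $y\in\mathcal C$ and a vector $\xi\in T_y\mathcal M$, define
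$$
V_z(y)=\log_yz,\qquad h_y(\xi)=\sup_{z\in\mathcal C}|\langle\xi,V_z(y)\rangle| .
$$
Thus $h_y(\xi)$ measures the extent of $\mathcal C$ in direction $\xi$, as seen from $y$.

In flat space, $\nabla_{V_z}V_{z'}=-V_z$. In a curved space this derivative has components outside the span of $V_z$ and $V_{z'}$. Our first result says that a convex set must already be thick in those directions.

**Lemma 3.1 (Closure).** *Assume analytic geometry, and let $\mathcal C$ be a small convex set. For all $y,z,z'\in\mathcal C$, all $\xi\in T_y\mathcal M$ and all integers $n\ge1$,*
$$
\big|\langle\xi,(\nabla_{V_z}V_{z'})(y)\rangle\big|\le5n^4\big(h_y(\xi)+2^{-n}|\xi|\big).
$$

The next result plays the role of a surface area bound for a convex body in a good affine position. From now on, $q=8d-2$.

**Theorem 3.1 (Flux inequality).** *Let $\mathcal C$ be a small convex set. Let $\phi:\mathcal C\to[0,1]$ be concave and $\Lambda$-Lipschitz with $\max\phi=1$, and put $w=\phi^q$. Then*
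$$
\int_{\mathcal C}h_y(\nabla w(y))\,dy\le A\int_{\mathcal C}w
$$
*holds with $A\lesssim d\Lambda$. Under analytic geometry it also holds with $A\lesssim d^{5/2}\log^5(3+\Lambda)$.*

The last result shows that the density $w+h(\nabla w)$ detects every concave function with a larger maximum. It does not use analyticity.

**Lemma 3.2 (Detection).** *Let $\phi$ and $\psi$ be concave Lipschitz functions on a small convex set $\mathcal K_0$, with $\max\phi=1$ and $\max\psi\ge2$. Let $\mathcal C=\{\phi\ge0\}$, and put $w=\phi^q$ and $S(y)=h_y(\nabla w(y))$ on $\mathcal C$. Then*
$$
\int_{\mathcal C}w\lesssim d^2\int_{\mathcal C}(\psi-\phi)^2\,(w+S).
$$

The two terms of the density cover two cases. If geodesics toward the maximizer of $\psi$ remain for a long time where $w$ is large, then $\psi$ and $\phi$ differ on a set that $w$ charges. If these geodesics soon reach a place where $\phi$ falls steeply, the two functions differ there, and $S$ charges that place.

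## 4 Examples

**Example 4.1 (Positive definite matrices).** Give the $n\times n$ positive definite matrices the metric $\langle U,V\rangle_X=\mathrm{tr}(X^{-1}UX^{-1}V)$. This is a symmetric space with $d=n(n+1)/2$ and infinite injectivity radius. At the identity, $R(U,V)W=-\frac14[[U,V],W]$, so $\|R\|\le1$. Hence $\rho=\min\{1,D\}$ is admissible, and
$$
\mathrm{Reg}\le\tilde O\big((1+D)^{3/2}n^{11/2}\sqrt T\big).
$$

**Example 4.2 (Hyperbolic space).** With curvature $-1$ we may again take $\rho=\min\{1,D\}$. The regret is $\tilde O((1+D)^{3/2}d^{11/4}\sqrt T)$.

**Example 4.3 (Subspaces).** The Grassmannian of $k$-planes in $\mathbb R^n$ is symmetric, with sectional curvatures in $[0,2]$ and injectivity radius $\pi/2$. By polarization $\|R\|\lesssim1$, so $\zeta\lesssim1+D$. The regret on a convex domain is $\tilde O((1+D)^{3/2}(k(n-k))^{11/4}\sqrt T)$.

**Example 4.4 (Zero-sum games).** Let $\mathcal K_1$ and $\mathcal K_2$ have analytic geometry, with dimensions at most $d$ and normalized diameters at most $\zeta$. Let $F:\mathcal K_1\times\mathcal K_2\to[0,1]$ be convex in its first argument, concave in its second, and $G$-Lipschitz in each. Suppose the two players run Algorithm 1 independently on the losses $F$ and $1-F$, observing only $F(x_t,y_t)$. Let $\bar x_1=x_1$, and let $\bar x_t$ lie a fraction $1/t$ of the way from $\bar x_{t-1}$ to $x_t$ along a minimizing geodesic in $\mathcal K_1$. Define $\bar y_t$ likewise. Then, with probability at least $1-2\delta$,
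$$
\max_yF(\bar x_T,y)-\min_xF(x,\bar y_T)\le\tilde O\big(\zeta^{3/2}d^{11/4}/\sqrt T\big).
$$

## 5 Related Work

**Bandits on manifolds.** Wang et al. (2023) obtain regret $O(T^{3/4})$ with one evaluation per round and $O(\sqrt T)$ with two, under homogeneity or symmetry assumptions on the manifold. Hu et al. (2023) obtain these rates without projections. Wang et al. (2021) study gradient estimation from function values, and Sahinoglu and Shahrampour (2025) treat two-point feedback in a decentralized setting. These algorithms are based on gradient descent and are much cheaper to run than ours. We know of no published $\mathrm{poly}(d)\sqrt T$ bound for adversarial Lipschitz convex losses with one-point feedback on a curved space.

**Euclidean bandit convex optimization.** The use of exploratory distributions together with minimax duality is due to Bubeck et al. (2015) and Bubeck and Eldan (2018). The closest work to ours is Lattimore (2020), who obtains $\tilde O(d^{5/2}\sqrt T)$ by sampling from boundaries of level sets placed in minimal surface area position. Our term $S$ is an intrinsic substitute for those surface measures, and Definition 2.1 is in the spirit of these papers. Efficient Euclidean algorithms were given by Bubeck et al. (2017) and Fokkema et al. (2024). We do not improve the Euclidean bounds.

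**Complexity measures.** The Decision-Estimation Coefficient was introduced by Foster et al. (2021), who bound it for Euclidean convex losses using Lattimore's result. Exploration-by-Optimization is due to Lattimore and Szepesvári (2020) and Lattimore and György (2021). We use the high-probability version and its regret bound from Foster et al. (2022) as a black box.

**Convex geometry on manifolds.** The lack of affine structure also obstructs ellipsoid methods (Rusciano, 2019; Criscitiello et al., 2023). In constant curvature one can use charts that straighten all geodesics (Martínez-Rubio, 2022), but by Beltrami's theorem such charts exist in no other case. Among our tools, Lemma A.3 is an infinitesimal form of the measure contraction property (Ohta, 2007), and the design in Appendix C.2 is a regularized version of that of Kiefer and Wolfowitz (1960). Lemma 3.1 resembles the commutator condition of Nagel et al. (1985). Here the condition is derived from convexity, with constants that are uniform over sets and dimensions.

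## 6 Discussion

On analytic manifolds, bandit convex optimization has regret $\sqrt T$ up to logarithms and factors polynomial in the dimension and the normalized diameter. Three questions remain. First, with bounded curvature alone, our argument gives only $T^{2/3}$, and we do not know whether $\mathrm{poly}(d)\sqrt T$ is possible in that generality. Second, we do not expect the exponent $11/4$ to be sharp. Third, Algorithm 1 works on a net of exponential size, so our results concern statistical complexity only. An efficient algorithm would be of interest even for positive definite matrices.

## A Preliminaries

Recall that $\rho=1$ and $D=\zeta\ge1$. We extend Lipschitz functions from subsets of $\mathcal K$ to all of $\mathcal M$ with the same Lipschitz constant. Their gradients then exist almost everywhere.

We use four standard consequences of the bounds on injectivity radius and curvature (Petersen, 2016).

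- **(G1)** A geodesic of length less than $1$ that starts in $\mathcal K$ is the unique minimizing geodesic between its endpoints.
- **(G2)** For $z\in\mathcal K$ and $r=\mathrm{dist}(\cdot,z)$, the field $V_z=-\nabla(r^2/2)$ is smooth on $\{r<1\}$. By Hessian comparison, the eigenvalues of $\nabla^2(r^2/2)$ lie in $[r\cot r,\,r\coth r]\subseteq[0,2]$. In particular $|\nabla_uV_z|\le2|u|$.
- **(G3)** Let $J(r,\theta)\,dr\,d\theta$ be the volume element in polar coordinates about $z\in\mathcal K$, for $r<1$. Then $1+r\,\partial_rJ/J=\mathrm{tr}\,\nabla^2(r^2/2)\le2d$. Hence $J/r^{2d-1}$ is nonincreasing in $r$.
- **(G4)** By Rauch comparison, $|V_z(y)-V_{z'}(y)|\le2\,\mathrm{dist}(z,z')$ whenever $y,z,z'$ lie in a small convex set.

In polar coordinates about any of its points, a small convex set has the form $\{0\le r\le r_{\max}(\theta)\}$.

**Lemma A.1.** *A subset of $\mathcal K$ with diameter at most $r\le D$ contains an $\varepsilon$-net of size at most $(1+4re^r/\varepsilon)^d$.*

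**Proof.** Fix a point $o$ of the set. By the Jacobi equation and $\|R\|\le1$, the map $\exp_o$ is $e^r$-Lipschitz on the ball of radius $r$ in $T_o\mathcal M$. That ball has an $(\varepsilon e^{-r}/2)$-net of the stated size. The set is therefore covered by that many balls of radius $\varepsilon/2$. Choose one point of the set from each ball that meets it. ∎

**Lemma A.2.** *For $x_0\in\mathcal K$ and $0<r\le c_0/2$, the intersection of $\mathcal K$ with the closed ball of radius $r$ about $x_0$ is a small convex set of positive volume.*

**Proof.** The minimizing geodesic between two points of the intersection is unique, lies in $\mathcal K$, and stays within distance $2r<1$ of $x_0$. By (G2), $\mathrm{dist}(\cdot,x_0)^2$ is convex along it, so it stays in the ball.

For the volume, let $\Omega$ be the compact set of $v\in T_{x_0}\mathcal M$ with $|v|\le D$ and $\exp_{x_0}(tv)\in\mathcal K$ for all $t\in[0,1]$. Its image under the smooth map $\exp_{x_0}$ is $\mathcal K$, so $\Omega$ has positive measure. The exponential map sends $(r/D)\Omega$ diffeomorphically into the intersection. ∎

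**Lemma A.3.** *Let $\mathcal C$ be a small convex set, let $z\in\mathcal C$, and let $u$ be Lipschitz and nonnegative on $\mathcal C$. Then*
$$
\int_{\mathcal C}\langle\nabla u,V_z\rangle\le2d\int_{\mathcal C}u .
$$
*Consequently, if $\phi:\mathcal C\to[0,1]$ is concave and Lipschitz with $\max\phi=1$, then*
$$
\int_{\mathcal C}\phi^{k-1}\le\frac43\int_{\mathcal C}\phi^k\qquad\text{for all } k\ge q. \tag{1}
$$

**Proof.** In polar coordinates about $z$ we have $V_z=-r\partial_r$. On each ray, integration by parts and (G3) give
$$
\int_0^{r_{\max}}-r\,u'J\,dr=-(ruJ)(r_{\max})+\int_0^{r_{\max}}u\,(rJ)'\,dr\le2d\int_0^{r_{\max}}uJ\,dr .
$$
Integrating over $\theta$ proves the first claim.

Now let $z$ maximize $\phi$. Concavity gives $\langle\nabla\phi,V_z\rangle\ge1-\phi$ almost everywhere on $\mathcal C$. Taking $u=\phi^k$ yields $k\int\phi^{k-1}(1-\phi)\le2d\int\phi^k$. Since $k\ge8d-2\ge6d$, inequality (1) follows. ∎

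## B Technical Tools

### B.1 Regret and the Decision-Estimation Coefficient

Let $\Pi$ be finite, and let $\mathcal N$ be a class of maps from $\Pi$ to distributions on $[0,1]$, with mean functions $f^N$. With $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define
$$
\mathsf{dec}_\gamma(\mathcal N)=\sup_{\bar N\in\mathcal N}\ \inf_{p}\ \sup_{N\in\mathcal N}\ \mathbb E_{x\sim p}\Big[f^N(x)-\min_\Pi f^N-\gamma D_{\mathsf H}^2\big(N(x),\bar N(x)\big)\Big],
$$
where $p$ ranges over distributions on $\Pi$. Let $\mathrm{co}(\mathcal N)$ be the set of finite mixtures of elements of $\mathcal N$. We use the following result, stated here for losses.

**Theorem B.1** (Foster et al., 2022, Theorem 2.1). *Let $N_1,\dots,N_T\in\mathcal N$ be chosen by an adaptive adversary. Then ExO$^+$ with $\eta=1/(8\gamma)$ satisfies, with probability at least $1-\delta$,*
$$
\max_{x^\star\in\Pi}\sum_{t=1}^T\mathbb E_{x\sim p_t}\big[f^{N_t}(x)-f^{N_t}(x^\star)\big]\le T\,\mathsf{dec}_\gamma(\mathrm{co}(\mathcal N))+16\gamma\log(|\Pi|/\delta).
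$$

### B.2 Markov's Inequality for Holomorphic Functions

**Lemma B.1.** *Let $\varphi$ be holomorphic on $\{s\in\mathbb C:|s|<2\}$, with $|\varphi|\le M$ there and $|\varphi|\le m$ on $[0,1]$. Then $|\varphi'(0)|\le2n^2(m+2^{-n}M)$ for every integer $n\ge1$.*

**Proof.** The $j$th Taylor coefficient of $\varphi$ at $0$ has modulus at most $2^{-j}M$. So the Taylor polynomial $P$ of degree $n$ satisfies $|P|\le m+2^{-n}M$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|P'|\le2n^2\max_{[0,1]}|P|$ for polynomials of degree at most $n$ (Borwein and Erdélyi, 1995). Finally, $P'(0)=\varphi'(0)$. ∎

### B.3 Complex Extension of Geodesics

Assume analytic geometry. Fix $y\in\mathcal K$, identify $T_y\mathcal M$ isometrically with $\mathbb R^d$, and use normal coordinates at $y$. We give $\mathbb C^d$ the Hermitian norm and multilinear maps the operator norm. The arguments below are routine, and we include them to show that the constants do not depend on $d$.

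**Lemma B.2.** *The Christoffel symbols, viewed as a bilinear map $\Gamma(x):\mathbb C^d\times\mathbb C^d\to\mathbb C^d$, extend holomorphically to $\{x\in\mathbb C^d:|x|<1/32\}$. On this ball, $\|\Gamma\|$ and $\|D\Gamma\|$ are at most an absolute constant $C_0$.*

**Proof.** For real $x$ with $|x|<1$, let $c(t)=\exp_y(tx)$. Let $\mathsf R(t,x)$ be the matrix of $R(\cdot,\dot c)\dot c$ in a parallel frame along $c$. Its $j$th derivative in $t$ is the matrix of $(\nabla^j_{\dot c,\dots,\dot c}R)(\cdot,\dot c)\dot c$, which has norm at most $j!\,|x|^{j+2}$. By Taylor's theorem, for $t\in[0,1]$,
$$
\mathsf R(t,x)=\sum_{j\ge0}t^j\mathsf R_j(x),\qquad\mathsf R_j(x)=\frac1{j!}(\nabla^j_{x,\dots,x}R)_y(\cdot,x)x .
$$
For complex $x=a+ib$, multilinearity gives $\|\mathsf R_j(x)\|\le(|a|+|b|)^{j+2}\le(\sqrt2|x|)^{j+2}$. The series therefore extends holomorphically to $|x|<1/8$, with $\|\mathsf R(t,x)\|\le1/20$.

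Let $Y(t,x)$ solve $\ddot Y=-\mathsf RY$ with $Y(0)=0$ and $\dot Y(0)=I$. Picard iteration shows that $Y(1,x)$ is holomorphic in $x$ and that
$$
\|Y(1,x)-I\|\le\sum_{k\ge1}\frac{20^{-k}}{(2k+1)!}\le\frac1{100}.
$$
For real $x$, the matrix $Y(1,x)$ is the differential of $\exp_y$ at $x$ in the parallel frame. So the metric $\mathsf g(x)=Y(1,x)^\top Y(1,x)$ extends holomorphically to $|x|<1/8$, with $\|\mathsf g-I\|\le1/2$. In particular $\|\mathsf g^{-1}\|\le2$.

Cauchy's estimate on complex lines bounds $\|D\mathsf g\|$ by an absolute constant on $|x|<1/16$. The formula
$$
2\,c^\top\mathsf g\,\Gamma[a,b]=b^\top D\mathsf g[a]\,c+a^\top D\mathsf g[b]\,c-a^\top D\mathsf g[c]\,b
$$
then extends and bounds $\Gamma$ on that ball. A second application of Cauchy's estimate bounds $D\Gamma$ on $|x|<1/32$. ∎

**Lemma B.3.** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. For all $u,v\in\mathbb R^d$ with $|u|,|v|\le c_0$, there is a holomorphic map $X:\{(s,t)\in\mathbb C^2:|s|,|t|<2\}\to\mathbb C^d$ with $|X|<1$, real for real arguments, such that for each $t\in[0,1]$ the curve $s\mapsto\exp_yX(s,t)$, $s\in[0,1]$, is the unique minimizing geodesic from $\exp_y(tu)$ to $\exp_y(v)$, provided $\exp_y(tu)\in\mathcal K$.*

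**Proof.** Consider the holomorphic maps $P$ on the bidisc with $\|P\|_\infty\le4c_0$. They form a complete metric space. For such a map define
$$
X_P(s,t)=tu+\int_0^sP(\sigma,t)\,d\sigma,\qquad Q_P=\Gamma(X_P)[P,P],
$$
$$
(\mathcal TP)(s,t)=v-tu-\int_0^sQ_P(\sigma,t)\,d\sigma+\int_0^1(1-\sigma)Q_P(\sigma,t)\,d\sigma .
$$
We have $|X_P|\le10c_0$, so these expressions are defined once $c_0<1/320$. Lemma B.2 gives
$$
\|\mathcal TP\|_\infty\le3c_0+40C_0c_0^2,\qquad\|\mathcal TP-\mathcal T\tilde P\|_\infty\le\tfrac52C_0(8c_0+32c_0^2)\,\|P-\tilde P\|_\infty .
$$
For a small absolute $c_0$, the map $\mathcal T$ is thus a contraction of the space into itself. Let $P$ be its fixed point and put $X=X_P$. The iterates of $\mathcal T$ starting from $0$ are real for real arguments, so $X$ is too.

The fixed point equation gives $\partial_s^2X=-\Gamma(X)[\partial_sX,\partial_sX]$, together with $X(0,t)=tu$ and $X(1,t)=v$. For real $t$ this describes a geodesic of length at most $8c_0<1$. The claim follows from (G1). ∎

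## C Proofs for Structural Results (Section 3)

### C.1 Proof of Lemma 3.1

Apply Lemma B.3 with $u=V_z(y)$ and $v=V_{z'}(y)$, and put $\varphi(s,t)=\xi^\top X(s,t)$. Then $|\varphi|\le|\xi|$ on the bidisc.

Let $s,t\in[0,1]$. By convexity, $\exp_y(tu)\in\mathcal C$. By convexity again, $\exp_yX(s,t)\in\mathcal C$. Since $|X|<1$, the vector $X(s,t)$ is the logarithm at $y$ of a point of $\mathcal C$. Hence $|\varphi|\le h_y(\xi)$ on $[0,1]^2$.

Lemma B.1 in the variable $s$ gives
$$
|\partial_s\varphi(0,t)|\le2n^2\big(h_y(\xi)+2^{-n}|\xi|\big)\qquad\text{for } t\in[0,1].
$$
The function $\partial_s\varphi(0,\cdot)$ is holomorphic on $|t|<2$, and by Cauchy's estimate it is bounded there by $|\xi|/2$. Lemma B.1 in the variable $t$ now gives
$$
|\partial_t\partial_s\varphi(0,0)|\le4n^4\big(h_y(\xi)+2^{-n}|\xi|\big)+n^22^{-n}|\xi|\le5n^4\big(h_y(\xi)+2^{-n}|\xi|\big).
$$
Finally, $\partial_sX(0,t)$ is the coordinate expression of $V_{z'}$ at $\exp_y(tu)$. The Christoffel symbols vanish at the origin of normal coordinates, so $\partial_t\partial_sX(0,0)=\nabla_uV_{z'}$. ∎

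### C.2 Proof of Theorem 3.1

By (1),
$$
\int_{\mathcal C}|\nabla w|\le q\Lambda\int_{\mathcal C}\phi^{q-1}\le2q\Lambda\int_{\mathcal C}w. \tag{2}
$$
Since $h_y(\xi)\le|\xi|$, this proves the bound $A\lesssim d\Lambda$. For the rest of the proof we assume analytic geometry.

**A design at each point.** Set
$$
n=\lceil\log_2(3+\Lambda)\rceil,\qquad\varepsilon=2^{-n},\qquad\alpha=1/\log(1+4e/\varepsilon).
$$
Then $\varepsilon\Lambda\le1$ and $1/\alpha\lesssim n$. By Lemma A.1, $\mathcal C$ contains an $\varepsilon$-net $\mathcal Z$ with $\alpha\log|\mathcal Z|\le d$.

For $y$ in a neighborhood of $\mathcal C$, let $\nu(y)$ be the probability vector on $\mathcal Z$ that maximizes
$$
\log\det\Sigma-\alpha\sum_{z\in\mathcal Z}\nu_z\log\nu_z,\qquad\text{where }\ \Sigma=\varepsilon^2I+\sum_{z\in\mathcal Z}\nu_z\,V_z(y)V_z(y)^\top .
$$
The entropy term forces the maximizer into the interior of the simplex and makes the Hessian in $\nu$ negative definite. So $\nu(y)$ is unique, and it is smooth in $y$ by the implicit function theorem.

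From now on $\Sigma$ is evaluated at $\nu(y)$. Write $\|\xi\|_\Sigma^2=\langle\xi,\Sigma\xi\rangle$ and $\langle a,b\rangle_*=\langle a,\Sigma^{-1}b\rangle$. The norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_*$ are dual. The definition of $\Sigma$ gives
$$
\varepsilon|\xi|\le\|\xi\|_\Sigma,\qquad\|a\|_*\le|a|/\varepsilon,\qquad\sum_z\nu_z\langle a,V_z\rangle_*^2\le\|a\|_*^2,\qquad\sum_z\nu_z\|V_z\|_*^2\le d. \tag{3}
$$
The optimality condition says that, for some number $\kappa(y)$,
$$
\|V_z\|_*^2-\alpha\log\nu_z=\kappa(y)\qquad\text{for all } z\in\mathcal Z. \tag{4}
$$
Averaging (4) over $\nu$ gives $\kappa\le d+\alpha\log|\mathcal Z|\le2d$. Since $\log\nu_z\le0$, we obtain
$$
\|V_z\|_*^2\le2d\qquad\text{for all } z\in\mathcal Z. \tag{5}
$$

**The design controls $h_y$.** Let $y\in\mathcal C$. By (5), (G4) and (3),
$$
h_y(\xi)\le\sqrt{2d}\,\|\xi\|_\Sigma+2\varepsilon|\xi|\le4\sqrt d\,\|\xi\|_\Sigma. \tag{6}
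$$
We also have $\|\xi\|_\Sigma^2\le\varepsilon^2|\xi|^2+h_y(\xi)\sum_z\nu_z|\langle\xi,V_z\rangle|$. For nonnegative numbers, $h^2\le ah+b^2$ implies $h\le a+b$. Therefore
$$
h_y(\xi)\le16d\sum_z\nu_z|\langle\xi,V_z\rangle|+4\sqrt d\,\varepsilon|\xi|. \tag{7}
$$

**The design varies slowly.** Fix $y\in\mathcal C$ and define a linear map $B$ on $T_y\mathcal M$ by
$$
Bu=\sum_z\langle\nabla\nu_z,u\rangle\,V_z .
$$
We claim that for every $u\in T_y\mathcal M$,
$$
\|Bu\|_*\le\frac{6\sqrt d}{\alpha}\,\beta(u),\qquad\text{where }\ \beta(u)=\max_{z\in\mathcal Z}\|\nabla_uV_z\|_* . \tag{8}
$$
To prove this, differentiate (4) in direction $u$, using a parallel orthonormal frame. With $\dot\nu_z=\langle\nabla\nu_z,u\rangle$ and $\dot V_z=\nabla_uV_z$, we get
$$
b_z-\sum_{z'}\langle V_z,V_{z'}\rangle_*^2\,\dot\nu_{z'}-\alpha\frac{\dot\nu_z}{\nu_z}=\dot\kappa, \tag{9}
$$
where
$$
b_z=2\langle V_z,\dot V_z\rangle_*-2\sum_{z'}\nu_{z'}\langle V_z,V_{z'}\rangle_*\langle V_z,\dot V_{z'}\rangle_* .
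$$
Multiply (9) by $\dot\nu_z$ and sum over $z$. The right side vanishes because $\sum_z\dot\nu_z=0$. The matrix $(\langle V_z,V_{z'}\rangle_*^2)_{z,z'}$ is positive semidefinite by the Schur product theorem. Hence $\alpha\sum_z\dot\nu_z^2/\nu_z\le\sum_zb_z\dot\nu_z$, and Cauchy–Schwarz gives
$$
\|\dot\nu/\nu\|_{L^2(\nu)}\le\alpha^{-1}\|b\|_{L^2(\nu)} .
$$

By (5), the first term of $b_z$ is at most $2\sqrt{2d}\,\beta(u)$ in absolute value. By Cauchy–Schwarz, (3) and (5), the square of the second term is at most $8d\sum_{z'}\nu_{z'}\langle V_z,\dot V_{z'}\rangle_*^2$. By (3), the average of this quantity over $z\sim\nu$ is at most $8d\,\beta(u)^2$. So
$$
\|b\|_{L^2(\nu)}\le4\sqrt{2d}\,\beta(u)\le6\sqrt d\,\beta(u).
$$
For any $a$ with $\|a\|_*=1$, Cauchy–Schwarz and (3) give
$$
\langle a,Bu\rangle_*=\sum_z\dot\nu_z\langle a,V_z\rangle_*\le\|\dot\nu/\nu\|_{L^2(\nu)} .
$$
This proves (8).

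We apply (8) to two kinds of direction.

- Let $u=V_z$ with $z\in\mathcal Z$. If $\|\xi\|_\Sigma\le1$, then $h_y(\xi)+\varepsilon|\xi|\le5\sqrt d$ by (6) and (3). Lemma 3.1 and duality give $\beta(V_z)\le25n^4\sqrt d$.
- Let $u=\varepsilon e_i$, where $e_1,\dots,e_d$ is an orthonormal basis. By (G2) and (3), $\beta(\varepsilon e_i)\le2$.

Expanding $\Sigma$ in the identity $\mathrm{tr}B=\mathrm{tr}(\Sigma^{-1}B\Sigma)$ gives
$$
\mathrm{tr}B=\sum_z\nu_z\langle V_z,BV_z\rangle_*+\sum_{i=1}^d\langle\varepsilon e_i,B\varepsilon e_i\rangle_* .
$$
By (3), $\sum_z\nu_z\|V_z\|_*\le\sqrt d$ and $\|\varepsilon e_i\|_*\le1$. We conclude that
$$
\Big|\sum_z\langle\nabla\nu_z,V_z\rangle\Big|=|\mathrm{tr}B|\le\frac{6\sqrt d}\alpha\big(25n^4d+2d\big)\lesssim n^5d^{3/2}. \tag{10}
$$

**Integration by parts.** For $z\in\mathcal C$, concavity gives $\langle\nabla\phi,V_z\rangle\ge\phi(z)-\phi\ge-\phi$ almost everywhere on $\mathcal C$. Thus $\langle\nabla w,V_z\rangle\ge-qw$, and so
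$$
|\langle\nabla w,V_z\rangle|\le\langle\nabla w,V_z\rangle+2qw .
$$
Apply Lemma A.3 to each function $\nu_zw$, sum over $z$, and use (10):
$$
\int_{\mathcal C}\sum_z\nu_z\langle\nabla w,V_z\rangle=\sum_z\int_{\mathcal C}\langle\nabla(\nu_zw),V_z\rangle-\int_{\mathcal C}w\sum_z\langle\nabla\nu_z,V_z\rangle\lesssim n^5d^{3/2}\int_{\mathcal C}w .
$$
Since $q\le8d$, the same bound holds for $\int_{\mathcal C}\sum_z\nu_z|\langle\nabla w,V_z\rangle|$. Now take $\xi=\nabla w$ in (7), integrate, and use (2) together with $\varepsilon\Lambda\le1$. This gives
$$
\int_{\mathcal C}h_y(\nabla w)\,dy\lesssim\big(n^5d^{5/2}+d^{3/2}\big)\int_{\mathcal C}w . \qquad\blacksquare
$$

### C.3 Proof of Lemma 3.2

Let $x\in\mathcal K_0$ satisfy $\psi(x)\ge2$. Put $\tau=1/(24d)$ and $u=\max\{\phi,0\}^{8d}$, so that $u=\phi^2w$ on $\mathcal C$. Split $\{\phi>0\}$ into the set where the two functions nearly agree and its complement:
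$$
\mathcal A=\{\phi>0,\ |\psi-\phi|\le\tau\phi\},\qquad\mathcal B=\{\phi>0\}\setminus\mathcal A .
$$
Use polar coordinates about $x$. Fix a ray, identified with $[0,r_{\max}]$, along which $\nabla\phi$ exists almost everywhere. Almost every ray has this property. We show that on this ray,
$$
\int_{\mathcal A}uJ\,dr\le2e^2\int_{\mathcal B}\phi^2(w+S)J\,dr. \tag{11}
$$
We may assume that the ray meets $\mathcal A$.

**The first point of agreement.** On $\mathcal A$ we have $0<\psi\le4/3$, while $\psi(0)\ge2$. If $r'<r$ both lie in $\mathcal A$, concavity gives $\psi(r')\ge\psi(r)$, and so $\phi(r')\ge\frac{1-\tau}{1+\tau}\phi(r)$. Thus $\phi$ stays bounded away from zero as we approach the infimum of $\mathcal A$ from within $\mathcal A$. By continuity, $\mathcal A$ has a smallest element $r_*$ on the ray, and $r_*>0$. Let $b$ be the largest $r$ with $\phi(r)\ge0$, and put
$$
\ell=\min\{r_*/(2d),\ b-r_*\}.
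$$

**The mass after $r_*$.** Let $r=r_*(1+t)\in\mathcal A$. We have $\psi(0)-\psi(r_*)\ge2/3\ge\psi(r_*)/2$, so concavity gives
$$
\psi(r)\le\psi(r_*)-t\big(\psi(0)-\psi(r_*)\big)\le\psi(r_*)e^{-t/2}.
$$
Since $\frac{1+\tau}{1-\tau}\le e^{3\tau}$, it follows that $\phi(r)\le e^{3\tau}\phi(r_*)e^{-t/2}$. Hence $u(r)\le e\,u(r_*)e^{-4dt}$. By (G3), $J(r)\le J(r_*)e^{2dt}$. As $\mathcal A\subseteq[r_*,b]$,
$$
\int_{\mathcal A}uJ\,dr\le e\,u(r_*)J(r_*)\int_{r_*}^be^{-2d(r-r_*)/r_*}\,dr\le e\,\ell\,u(r_*)J(r_*). \tag{12}
$$

**The mass before $r_*$.** Let $I=[r_*-\ell,r_*)$. For each $r\in I$ we have $u(r_*)\le u(r)+\int_I|u'|$. Integrating over $I$ gives
$$
\ell\,u(r_*)\le\int_I\big(u+\ell|u'|\big)\,dr .
$$
The integrand vanishes where $\phi\le0$. By the choice of $r_*$, all other points of $I$ lie in $\mathcal B$.

The point $z$ at position $b$ on the ray belongs to $\mathcal C$, and $V_z=(b-r)\partial_r$ at position $r$. For $r\in I$ we have $b-r\ge\ell$, so $\ell|w'|\le S$ almost everywhere on $I\cap\mathcal B$. On this set we also have $|u'|=\frac{q+2}q\phi^2|w'|\le2\phi^2|w'|$. Finally, (G3) gives
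$$
J(r)\ge\big(1-\tfrac1{2d}\big)^{2d-1}J(r_*)\ge J(r_*)/e\qquad\text{for } r\in I.
$$
Combining these bounds,
$$
\ell\,u(r_*)J(r_*)\le2e\int_{\mathcal B}\phi^2(w+S)J\,dr .
$$
Together with (12), this proves (11).

**Completing the proof.** Integrate (11) over the rays and add $\int_{\mathcal B}u=\int_{\mathcal B}\phi^2w$ to both sides. Since $\phi\le|\psi-\phi|/\tau$ on $\mathcal B$,
$$
\int_{\mathcal C}u\le(1+2e^2)\int_{\mathcal B}\phi^2(w+S)\le\frac{16}{\tau^2}\int_{\mathcal C}(\psi-\phi)^2(w+S).
$$
The set $\mathcal C$ is a small convex set, so two applications of (1) give $\int_{\mathcal C}w\le2\int_{\mathcal C}u$. ∎

## D Proofs for Main Results (Section 2)

### D.1 Proof of Theorem 2.3

Let $x_0$ minimize $\bar f$ over $\mathcal K$, and put $m=\bar f(x_0)$. Let $\mathcal K_0$ be the intersection of $\mathcal K$ with the closed ball of radius $c_0/2$ about $x_0$. It is a small convex set by Lemma A.2. Define
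$$
\lambda=\frac{c_0}{2D},\qquad\Delta'=\frac{\lambda\Delta}2,\qquad\phi=1-\frac{\bar f-m}{\Delta'} .
$$
On $\mathcal K_0$, the function $\phi$ is concave with maximum $1$, and it is Lipschitz with constant $\Lambda=4GD/(c_0\Delta)$.

Define $\mathcal C$, $w$ and $S$ as in Lemma 3.2. Since $\phi$ is positive near $x_0$, Lemma A.2 gives $\int_{\mathcal C}w>0$. Let $p'$ be the distribution on $\mathcal C$ with density proportional to $w+S$, and let
$$
p=\tfrac12\delta_{x_0}+\tfrac12p'.
$$
This distribution is supported on $\{\bar f\le m+\Delta\}$.

Now let $f\in\mathcal F$ satisfy $f(x)\le m-\Delta$ for some $x\in\mathcal K$. If $f(x_0)\ge m+\Delta'$, the atom at $x_0$ gives $\mathbb E_p(f-\bar f)^2\ge\Delta'^2/2$.

Otherwise, let $x'$ lie a fraction $\lambda$ of the way from $x_0$ to $x$ along a minimizing geodesic in $\mathcal K$. Then $x'\in\mathcal K_0$, and
$$
f(x')-m\le(1-\lambda)\Delta'-\lambda\Delta\le-\Delta' .
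$$
So the concave function $\psi=1-(f-m)/\Delta'$ has $\psi(x')\ge2$. Lemma 3.2 and Theorem 3.1 give
$$
\mathbb E_{p'}(f-\bar f)^2=\Delta'^2\,\frac{\int_{\mathcal C}(\psi-\phi)^2(w+S)}{\int_{\mathcal C}(w+S)}\gtrsim\frac{\Delta'^2}{d^2(1+A)} .
$$
Since $\Delta'=c_0\Delta/(4\zeta)$, both cases give explorability with $K\lesssim\zeta^2d^2(1+A)$. The two bounds on $A$ in Theorem 3.1 yield the two claims. ∎

### D.2 Proof of Proposition 2.1

Regret is at most $T$, so the claim is trivial if $\Delta_0>1$ or $\gamma>T$. We therefore assume $\Delta_0\le1$ and $\gamma\le T$. In particular $\Delta_0\ge8/T$.

**Mixing over scales.** Fix $\bar f\in\mathcal F$ with minimizer $x_0$ and minimum $m$. Let $\Delta_j=2^j\Delta_0$ for $j=0,\dots,k$, where $k\lesssim L$ is the largest index with $\Delta_k\le1$. Let $p^{(j)}$ be the distribution from Definition 2.1 at level $\Delta_j$, and set
$$
p=\sum_{j=0}^k2^{-j-1}p^{(j)}+2^{-k-1}\delta_{x_0}.
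$$
Then $\mathbb E_p\bar f-m\le(k+1)\Delta_0/2$.

Let $f\in\mathcal F$ and $Q=\mathbb E_p(f-\bar f)^2$. If $m-\min f\ge\Delta_0$, there is a $j\le k$ with $\Delta_j\le m-\min f<2\Delta_j$. For this $j$,
$$
\frac\gamma2Q\ge\frac{4K}{\Delta_0}\cdot2^{-j-1}\cdot\frac{\Delta_j^2}K=2\Delta_j .
$$
So in every case $m-\min f\le\Delta_0+\gamma Q/2$. By the AM-GM inequality, $\mathbb E_p(f-\bar f)\le1/(2\gamma)+\gamma Q/2$, and $1/(2\gamma)\le\Delta_0$. Adding the three bounds gives
$$
\mathbb E_p\big[f-\min f-\gamma(f-\bar f)^2\big]\lesssim\Delta_0L\qquad\text{for all } f\in\mathcal F. \tag{13}
$$

**Passing to the net.** Push $p$ forward to $\Pi$ by a nearest-point map. This changes the value of $f$ by at most $T^{-2}$ and the value of $(f-\bar f)^2$ by at most $4T^{-2}$. The left side of (13) therefore changes by at most $5/T\le\Delta_0$.

For two distributions on $[0,1]$, the difference of their means is at most their total variation distance, which is at most $D_{\mathsf H}$. Also $\min_\Pi f\ge\min_{\mathcal K}f$. Since $\bar f$ was arbitrary, we conclude that $\mathsf{dec}_\gamma(\mathcal N)\lesssim\Delta_0L$. The class $\mathcal F$ is closed under convex combinations, so $\mathrm{co}(\mathcal N)=\mathcal N$. Lemma A.1 gives $\log|\Pi|\lesssim d(\zeta+L)$.

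**Completing the proof.** By Theorem B.1, with probability at least $1-\delta/2$,
$$
\sum_{t=1}^T\mathbb E_{x\sim p_t}f_t(x)-\min_{x\in\Pi}\sum_{t=1}^Tf_t(x)\lesssim\Delta_0LT+K\mathsf E/\Delta_0 .
$$
Replacing $\Pi$ by $\mathcal K$ in the minimum costs at most $1/T$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, replacing $\mathbb E_{x\sim p_t}f_t(x)$ by $f_t(x_t)$ costs at most
$$
\sqrt{2T\log(2/\delta)}\lesssim\Delta_0T+\mathsf E/\Delta_0 . \qquad\blacksquare
$$

### D.3 Proofs of Theorems 2.1 and 2.2

Assume analytic geometry. By Theorem 2.3, the class is $(K,\Delta)$-explorable for all $\Delta\in[1/T,1]$ with $K=C\zeta^2d^{9/2}L^5$, where $C\ge1$ is an absolute constant. Apply Proposition 2.1 with $\Delta_0=\sqrt{K\mathsf E/(LT)}$, which is at least $1/T$. This gives
$$
\mathrm{Reg}\lesssim\sqrt{KLT\mathsf E}\lesssim\zeta d^{9/4}L^3\sqrt{T\mathsf E},
$$
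which is Theorem 2.1.

Assume only bounded geometry, and let $K_0=C\zeta^2d^3(1+GD)$ and $\Delta_0=(K_0\mathsf E/(LT))^{1/3}$. If $\Delta_0>1$, the claimed bound is trivial. Otherwise, Theorem 2.3 allows us to apply Proposition 2.1 with $K=K_0/\Delta_0$. This gives
$$
\mathrm{Reg}\lesssim\Delta_0LT+K_0\mathsf E/\Delta_0^2\lesssim(K_0\mathsf E)^{1/3}(LT)^{2/3},
$$
which is Theorem 2.2. ∎

## E Proof for Example 4.4

Condition on the internal randomness of one player. That player's actions are then functions of the past payoffs, so the other player faces an adaptive adversary in the sense of Section 1.1. By Theorem 2.1 and a union bound, both regrets $\mathrm{Reg}_1$ and $\mathrm{Reg}_2$ are $\tilde O(\zeta^{3/2}d^{11/4}\sqrt T)$ with probability at least $1-2\delta$.

By convexity, concavity and induction on $t$, for all $x$ and $y$,
$$
F(\bar x_T,y)\le\frac1T\sum_{t=1}^TF(x_t,y),\qquad F(x,\bar y_T)\ge\frac1T\sum_{t=1}^TF(x,y_t).
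$$
Subtracting these inequalities shows that the duality gap is at most $(\mathrm{Reg}_1+\mathrm{Reg}_2)/T$. ∎
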